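# Θ(log K) Rotated Views Identify Mixtures of K Knowledge Types: Reliability Analysis with Dimension-Free Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotational evaluation asks a vision-language model the same question under several rotations of a top-down image, in order to tell knowledge from lucky guesses. Its existing analysis assumes that a question is known at every heading or at none. We remove this assumption. Each question has one of $K$ unknown types, each type is known on its own set of headings, and the initial heading is hidden and uniform. Answers are conditionally independent, with unknown accuracies $r>g$ on known and guessed views, and both kinds of view occur.

We prove that the exact scores on all tuples of at most $44\log_2K+66$ angles determine the entire model. No genericity is needed. The bound holds on every cyclic grid of headings and, for finite unions of arcs, on the circle. On prime-power grids, $3\log_2K+9$ angles suffice. For $K\ge2$, more than $\log_2K$ are necessary on the circle and on all sufficiently fine grids.

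The main tool is a dimension-free interpolation theorem. Let $\Lambda\ge 2$ be an integer, and take $M$ points in $\mathbb C^N$ such that no irreducible curve of any degree $e$ passes through them more than $\Lambda e$ times, counting multiplicity. Then the points can be interpolated in degree $(\Lambda-1)(2\log_\Lambda M+1)$, whatever $N$ is.

## 1 Introduction

A correct answer from a Vision Language Model (VLM) may reflect what the model sees, or it may be a guess. Top-down images offer a way to tell the two apart, since a rotated image still shows the same scene. TDBench (Hou et al., 2025) builds on this with RotationalEval (RE), which credits a question only when all four rotated views are answered correctly. It then fits a known/guessed mixture with parameters $(\theta,r,g)$ and argues that the fit is generically unique.

In that mixture, knowledge does not depend on orientation. Yet a model may recognize a vehicle at some headings and miss it at others, and different questions may fail at different headings. At temperature zero, the change of view is the only source of variation in the answers. The quantity that RE aims at, the fraction of questions known at *every* heading, then involves all headings at once. How many views of each question are needed to recover it?

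Suppose the questions fall into $K$ types. The classical theory of repeated measurements requires $2K-1$ views. Known results on cyclic signals give a bound that is either linear in $K$ or grows with the angular resolution. We show that the worst-case answer is $\Theta(\log K)$, uniformly in the resolution. Our contributions are:

- **Optimal-order Identifiability.** In the model of Section 3, exact scores with $O(\log K)$ views per question determine every type, its weight and both accuracies. This order is necessary on the circle and on sufficiently fine grids.
- **Finite-alphabet Mixtures.** Every mixture of $K$ uniformly shifted cyclic signals over a fixed alphabet of $q$ integers is determined by its moments of order $O(q\log 2K)$, independently of the signal length.
- **Dimension-free Interpolation.** In the classical bound on interpolation degree by the Seshadri constant, we replace the ambient dimension by twice the logarithm of the number of points, plus one. This is optimal up to a factor of about two.

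## 2 Related Works

### 2.1 Repeated Evaluation and Mixtures

Mixtures of $K$ binomial laws require $2K-1$ trials (Teicher, 1963). The same threshold governs nonparametric mixtures with grouped samples (Vandermeulen & Scott, 2019). It drops under linear-independence assumptions (Vandermeulen & Saitenmacher, 2022), which we do not make. Singh & Singh (2026) study the corresponding limits of pass@$k$ evaluation.

### 2.2 Signals under Unknown Shifts

A single integer-valued cyclic signal is determined up to shift by its moments of order at most six (Grünbaum & Moore, 1995; Pebody, 2004; see also Burudgunte et al., 2025, Lemma 1). We use this theorem and two ideas from its proofs: Galois invariance of the Fourier support, and writing residues as short sums of units. Abbe et al. (2017) relate the moment order of a binary signal to its sample complexity.

Mixtures of shifted signals have been studied for generic or random components (Perry et al., 2017; Boumal et al., 2017). For arbitrary binary components, the best earlier bounds we know follow directly from classical results. Multiplying separating invariants gives order $6(2K-1)$. The support bound of Frankl & Pach (1983) gives order $\log_2(2Kn)$ for length $n$.

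### 2.3 Polynomial Interpolation

Isolated solutions of equations of degree $\Lambda$ in $\mathbb C^N$ can be interpolated in degree $N(\Lambda-1)$ (Chardin & Philippon, 1999). The same bound follows from a Seshadri condition by a vanishing theorem (Demailly, 1992; Lazarsfeld, 2004, §5.1). For us $N$ grows with $n$, so this is not enough. Segre's bound (Nagel & Trok, 2016) is linear in the number of points per dimension of a linear subspace. Cheltsov (2005) combines general projections with vanishing theorems, and Ein & Lazarsfeld (2019) treat Cayley–Bacharach theorems with excess components.

The recent proof of the Eisenbud–Green–Harris conjecture (Eisenbud et al., 1996; OpenAI, 2026) gives the sharp degree $\log_2M$ for $M$ points inside a zero-dimensional complete intersection of quadrics. Our bound is about twice as large in that case, but it requires no complete intersection, and we have none available here. We do not use that work.

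## 3 Design of the Reliability Model

### 3.1 Knowledge Types

Let $G$ be the grid $\mathbb Z_n$ or the circle $\mathbb T=\mathbb R/\mathbb Z$, with uniform probability measure $|\cdot|$. A *knowledge set* is any subset of $\mathbb Z_n$, or a finite union of half-open arcs $[a,b)$ in $\mathbb T$. A *type* is a knowledge set up to rotation.

A *model* consists of finitely many distinct types $A_j$, positive weights $w_j$ summing to one, and rates $0\le g<r\le1$. A question has type $A_j$ with probability $w_j$, and has an independent hidden heading $s$ that is uniform in $G$. Its view at angle $\phi$ is *known* if $s+\phi\in A_j$. Given $j$ and $s$, the answers are independent. They are correct with probability $r$ on known views and $g$ on the others. Put

$$\theta=\sum_jw_j|A_j|,\qquad \theta_{\rm all}=\text{the weight of the type }G .$$

Thus $\theta_{\rm all}$ is the fraction of questions known at every heading. **All models are assumed to satisfy $0<\theta<1$**, since otherwise one of the rates is never observed.

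The TDBench mixture has $G=\mathbb Z_4$ and the two types $G$ and $\emptyset$. The choice $r=1$, $g=0$ describes a deterministic VLM, for which the independence assumption is vacuous.

### 3.2 Rotational Scores

The probability that the views at $\phi_1,\dots,\phi_d$ are all answered correctly is

$$\mathrm{RE}(\phi_1,\dots,\phi_d)=\sum_jw_j\int_G\prod_{i=1}^d\big(g+(r-g)\mathbf 1_{A_j}(s+\phi_i)\big)\,ds .$$

The *$m$-view scores* are these numbers for all tuples with $d\le m$. Different questions may receive different tuples, but no question needs more than $m$ views.

A repeated angle means a fresh pass. Repetitions serve only to find $r$ and $g$. They are unnecessary if the rates are known, and also on the circle, where the scores are continuous in the angles.

## 4 Results

### 4.1 Main Results

**Theorem 1 (Logarithmically many views).** *Let $m_K=44\lfloor\log_2K\rfloor+66$. If $G=\mathbb Z_n$ with $n$ a prime power, one may take $m_K=3\lfloor\log_2K\rfloor+9$ instead. For the models of Section 3:*

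*(a) Two models with at most $K$ types and the same $m_K$-view scores have the same types, weights and rates.*

*(b) A model with at most $K$ types is the only model, with any finite number of types, that has its $2m_K$-view scores.*

By (b), the conclusion survives even if competing explanations may use more than $K$ types. Section 5.1 gives the matching lower bound.

Theorem 1 rests on a statement about cyclic signals.

**Theorem 2 (Finite-alphabet mixtures).** *Let $q\ge3$, let $\mathcal A\subset\mathbb Z$ have at most $q$ elements, and let $\Gamma$ be a set of $M$ orbits of cyclic shifts in $\mathcal A^n$. Every function on $\Gamma$ is given by a shift-invariant polynomial of degree at most*

$$(6q+4)\big(2\lfloor\log_2M\rfloor+1\big).$$

Taking $M=2K$ shows that moments of this order distinguish any two mixtures of $K$ orbits.

### 4.2 Beyond Rotations: Dimension-Free Interpolation

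Let $\Gamma\subset\mathbb C^N$ be finite. Call an irreducible curve $C\subset\mathbb C^N$ *$\Lambda$-heavy for $\Gamma$* if

$$\sum_{\gamma\in\Gamma}\operatorname{mult}_\gamma C>\Lambda\deg C,$$

where $\deg C$ is the degree of its projective closure. There is no such curve exactly when the multipoint Seshadri constant of $\Gamma$ is at least $1/\Lambda$.

**Theorem 3 (Dimension-free interpolation).** *Let $\Lambda\ge2$ be an integer, and let $\Gamma\subset\mathbb C^N$ be a set of $M$ points with no $\Lambda$-heavy curve. Every function on $\Gamma$ is given by a polynomial of degree at most*

$$(\Lambda-1)\big(2\lfloor\log_\Lambda M\rfloor+1\big).$$

By Bézout's theorem, the hypothesis holds whenever the points are isolated solutions of a system of equations of degree at most $\Lambda$. The system may have other components of any dimension.

Appendix A proves Theorem 3 by showing that a generic projection to $2\lfloor\log_\Lambda M\rfloor+1$ dimensions creates no heavy curve. Appendix B deduces Theorem 2: a heavy curve through the moment vectors would give an infinitesimal deformation of a signal, which a finite alphabet forbids. Appendix C treats prime powers by a separate elementary argument. Appendix D completes the proof of Theorem 1.

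## 5 Case Studies

### 5.1 Case Study 1: Too Few Views

The first lower bound adapts the standard parity example for null designs.

**Proposition 4 (Necessity).** *Let $K\ge2$ and $d=\lfloor\log_2K\rfloor$, and let $G=\mathbb T$ or $G=\mathbb Z_n$ with $n>d$. For any rates $g<r$, there are two models with at most $K$ types and equal $d$-view scores, one with $\theta_{\rm all}\ge1/K$ and one with $\theta_{\rm all}=0$.*

**Proof.** Choose disjoint arcs, or distinct grid points, $I_0,\dots,I_d$. For $E\subset\{0,\dots,d\}$ let $A_E=G\setminus\bigcup_{i\in E}I_i$. The first model draws $E$ uniformly among the $2^d$ even subsets, and the second among the odd subsets. Both have $\theta=1-\frac12\sum_i|I_i|\in(0,1)$.

Given the heading, $d$ views meet at most $d$ of the sets $I_i$. The restriction of $E$ to any $d$ indices is uniform in both models, so the scores agree. The type $G$ has weight $2^{-d}$ in the first model and $0$ in the second. $\square$

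### 5.2 Case Study 2: Discarding the Angles

Suppose the views are taken at independent uniform angles that are not recorded. The classical binomial obstruction then applies.

**Proposition 5 (Unrecorded angles).** *Let $K\ge2$, and let $G=\mathbb T$ or $G=\mathbb Z_n$ with $n\ge2K-1$. The joint law of $2K-2$ such answers does not determine $\theta_{\rm all}$ among models with $K$ types.*

**Proof.** Let $\tau=1/n$ on the grid and $\tau=1/(2K-1)$ on the circle. For $0\le i\le2K-1$, take a set of measure $1-i\tau$ with weight $\binom{2K-1}{i}2^{2-2K}$. The even indices form one model and the odd indices another.

Given the type, the answers are independent with success probability $r-(r-g)i\tau$. The probability of any pattern of $2K-2$ answers is therefore a polynomial in $i$ of degree at most $2K-2$. Its finite difference of order $2K-1$ vanishes, so the two laws agree. Only the first model contains the type $G$. $\square$

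### 5.3 Case Study 3: Sharpness of the Interpolation Bound

The grid $\{1,\dots,\Lambda\}^k$ has $M=\Lambda^k$ points and no $\Lambda$-heavy curve. Interpolation on it requires degree $(\Lambda-1)k$, while Theorem 3 gives $(\Lambda-1)(2k+1)$.

Some hypothesis on curves is also necessary. Suppose $\Gamma$ can be interpolated in degree $d$. Given a curve $C$, choose $x\in C\setminus\Gamma$ and an affine function $\ell$ that vanishes at $x$ and nowhere on $\Gamma$. If $Q$ interpolates $1/\ell$ in degree $d$, then $1-\ell Q$ vanishes on $\Gamma$ but not on $C$. By Bézout's theorem, $C$ is not $(d+1)$-heavy. So the Seshadri constant determines the interpolation degree of every set of $M\ge2$ points up to a factor $O(\log M)$.

## 6 Discussion

**Rotations versus Resampling.** Unlabelled repetitions need at least $2K-1$ views on fine grids, while recorded rotations need only $\Theta(\log K)$. The relative angles provide this exponential saving even though the absolute heading stays hidden.

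**Limitations.** (1) The results concern exact population scores. We prove no bound on the number of questions needed to estimate a model, and give no efficient algorithm. (2) The rates must be shared by all types. Type-dependent rates would include all binomial mixtures and restore the lower bound $2K-1$. (3) The leading constant is not determined: it lies between $1$ and $3$ on prime-power grids, and between $1$ and $44$ in general. For small $n$ or small $K$, the bounds in Section 2.2 are numerically better.

## 7 Conclusion

When knowledge depends on orientation through $K$ unknown types, as in Section 3, the worst-case number of rotated views needed for identification is $\Theta(\log K)$, uniformly in the angular resolution. These views determine the whole decomposition into knowledge and guessing, including the fraction of questions known at every heading. The interpolation theorem behind this result makes no reference to rotations and applies to any finite set of moment vectors without heavy curves.

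# Appendix

## A Dimension-Free Interpolation

### A.1 Problem formulation

Fix an integer $\Lambda\ge2$ and write "heavy" for "$\Lambda$-heavy". We use Bézout's theorem in the following form.

> **(Béz)** If $C$ is heavy for $\Gamma$, a polynomial of degree at most $\Lambda m$ that vanishes to order at least $m\ge1$ at every point of $\Gamma\cap C$ vanishes on $C$.

The next lemma is standard. We include its proof to fix the constant.

**Lemma 6 (Fixed dimension).** *A finite set $\Gamma\subset\mathbb C^s$ with no heavy curve can be interpolated in degree $s(\Lambda-1)$.*

**Proof.** Let $Y$ be the blow-up of $\mathbb P^s$ at $\Gamma$, with hyperplane class $H$ and total exceptional divisor $E$. The divisor $\Lambda H-E$ has nonnegative degree on strict transforms of curves by hypothesis, and positive degree on curves inside $E$. So it is nef, and $L=s(\Lambda H-E)+H$ is nef and big.

The Kawamata–Viehweg theorem states that $H^1(Y,K_Y+L)=0$ for a nef and big divisor $L$ on a smooth complex projective variety (Lazarsfeld, 2004, Theorem 4.3.1). Since $K_Y=-(s+1)H+(s-1)E$, we get

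$$H^1\big(Y,\ s(\Lambda-1)H-E\big)=0 .$$

Hence forms of degree $s(\Lambda-1)$ surject onto $H^0(E,\mathcal O_E)=\mathbb C^\Gamma$. $\square$

### A.2 Reduction to a fixed variety

Work over an algebraically closed field. Let $W$ be the $(N+1)$-dimensional space of linear forms on $\mathbb P^N$. For $p\in\mathbb P^N$, let $p^\perp\subset W$ be the hyperplane of forms vanishing at $p$. The group $GL_s$ acts on $W^s$ by taking linear combinations of the entries.

The last step of the next proof recognizes a Chow hypersurface, in the spirit of the classical criteria (see Green & Morrison, 1986).

**Lemma 7 (Common zeros).** *Let $k\ge1$ and $s=2k+1$. Let $I\subset W^s$ be closed, irreducible, $GL_s$-invariant and of codimension less than $s$. Suppose its projection to $W^{k+1}$ is not dominant. Then there is a closed $X\subset\mathbb P^N$ with $\dim X\le k$ such that every tuple in $I$ has a common zero on $X$.*

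**Proof.** Let $I_j$ be the closure of the projection of $I$ to the first $j$ factors. Being closed, $I$ is stable under all $s\times s$ matrices. So for $j\le j'$, any $j$ linear combinations of the entries of a tuple in $I_{j'}$ form a tuple in $I_j$.

*Step 1: two consecutive increments equal one.* Put $c_j=\operatorname{codim}I_j-\operatorname{codim}I_{j-1}$. For a generic point $(w_1,\dots,w_s)$ of $I$,

$$c_j=N+1-\operatorname{trdeg}(w_j\mid w_1,\dots,w_{j-1}).$$

Permuting the entries gives another generic point, and enlarging the base field cannot increase a transcendence degree. Hence $0\le c_1\le\dots\le c_s$.

Let $\ell$ be the number of zero increments. By hypothesis $\ell\le k$, so $\ell+2\le s$. If $c_{\ell+2}\ge2$, then

$$\operatorname{codim}I\ge1+2(s-\ell-1)\ge s,$$

which is excluded. Thus $I_\ell=W^\ell$, while $I_{\ell+1}$ has codimension one and $I_{\ell+2}$ has codimension two.

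*Step 2: the fibres contain hyperplanes.* For general $a\in W^\ell$, the fibre $V_a\subset W$ of $I_{\ell+1}$ has dimension $N$. The fibre of $I_{\ell+2}$ has dimension $2N$ and lies in $V_a\times V_a$. It therefore contains $D\times D'$ for some $N$-dimensional components $D,D'$ of $V_a$.

The connected group of nonzero scalings and translations by $\operatorname{span}(a)$ preserves $V_a$, hence each of its components. So $D$ and $D'$ are closed cones containing $\operatorname{span}(a)$. Taking linear combinations gives $D+D'\subset V_a$. The closure of $D+D'$ is irreducible and contains both components, so $D=D'=D+D$.

It follows that $D$ is a hyperplane $p^\perp$. For general $a$, we have thus found $p$ with

$$a\in(p^\perp)^\ell,\qquad \{a\}\times p^\perp\times p^\perp\subset I_{\ell+2}.\tag{1}$$

*Step 3: the points $p$ fill a variety of dimension $\ell$.* The pairs $(a,p)$ satisfying (1) form a closed set. Let $\mathcal P$ be an irreducible component of it that dominates $W^\ell$. It lies in the closed set

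$$\mathcal Q=\{(a,p):a\in(p^\perp)^\ell,\ \{a\}\times p^\perp\subset I_{\ell+1}\}.$$

The general fibre of $\mathcal Q\to W^\ell$ is finite. So $\dim\mathcal P=\ell(N+1)$, and no irreducible subset of $\mathcal Q$ strictly contains $\mathcal P$.

Fix $i\le\ell$. Starting from any $(a,p)\in\mathcal P$, replace $a_i$ by an arbitrary element of $p^\perp$. By (1), the new pair lies in $\mathcal Q$. The set of all new pairs is the image of a vector bundle over $\mathcal P$, so it is irreducible. It contains $\mathcal P$ and hence equals $\mathcal P$. Applying this for each $i$ gives

$$\mathcal P=\{(a,p):p\in X,\ a\in(p^\perp)^\ell\},\qquad X=\{p:(0,p)\in\mathcal P\}.$$

Therefore $\dim X=\ell(N+1)-\ell N=\ell$.

The $(\ell+1)$-tuples with a common zero on $X$ form a closed subset of $I_{\ell+1}$ whose general fibre over $W^\ell$ contains a hyperplane. By dimension, this subset is all of $I_{\ell+1}$. If a tuple in $I$ had no common zero on $X$, then neither would $\ell+1$ general linear combinations of its entries. But these form a tuple in $I_{\ell+1}$, a contradiction. $\square$

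### A.3 Elimination of the ambient dimension

**Lemma 8 (Projection).** *Let $\Gamma\subset\mathbb C^N$ have $M$ points and no heavy curve. Suppose $k=\lfloor\log_\Lambda M\rfloor\ge1$ and $s=2k+1<N$. Then some linear map $\mathbb C^N\to\mathbb C^s$ sends $\Gamma$ injectively onto a set with no heavy curve.*

**Proof.** Let $\mathbb F\subset\mathbb C$ be a countable algebraically closed field containing the coordinates of $\Gamma$. Call a matrix *generic* over a field if its entries are algebraically independent over it. Take $y^0:\mathbb C^N\to\mathbb C^s$ generic over $\mathbb F$. It is injective on $\Gamma$. Suppose that $C^0$ is heavy for $y^0(\Gamma)$. We will construct a heavy curve for $\Gamma$.

Let $\mathbb L\supset\mathbb F(y^0)$ be a countable field of definition of $C^0$. Choose $u^0\in C^0$ not algebraic over $\mathbb L$, and $T\in GL_s$ generic over $\mathbb L(u^0)$. Put

$$y=Ty^0,\qquad C=TC^0,\qquad u=Tu^0 .$$

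Then $y$ is generic over $\mathbb F$, the curve $C$ is heavy for $y(\Gamma)$, and $u\in C$ is not algebraic over $\mathbb L(T)$.

*Step 1: applying Lemma 7.* Use coordinates $[x_0:x]$ on $\mathbb P^N$, and consider the tuples of forms

$$w^0=(y^0_i(x)-u^0_ix_0)_{i\le s},\qquad w=Tw^0=(y_i(x)-u_ix_0)_{i\le s}.$$

Let $I^0$ and $I$ be their Zariski closures over $\mathbb F$. Both are irreducible. Since $T$ is generic, $I$ is the closure of $GL_s\cdot I^0$, so it is $GL_s$-invariant. Also $\dim I\ge\dim I^0\ge sN+1$, so $\operatorname{codim}I<s$.

Let $y'=(y_1,\dots,y_{k+1})$. Since $\Lambda^{k+1}>M$, for large $m$ we have

$$\binom{\Lambda m+k+1}{k+1}>M\binom{m+k}{k+1}.$$

So some nonzero polynomial $P$ over $\mathbb F(y')$, in $k+1$ variables and of degree at most $\Lambda m$, vanishes to order at least $m$ on $y'(\Gamma)$. Viewed on $\mathbb C^s$, it vanishes to order at least $m$ on $y(\Gamma)$. By (Béz), $P(u_1,\dots,u_{k+1})=0$. The coefficients of $w_1,\dots,w_{k+1}$ are thus algebraically dependent over $\mathbb F$, so $I$ does not dominate $W^{k+1}$.

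Lemma 7 over $\mathbb F$ now gives a closed $X\subset\mathbb P^N$, defined over $\mathbb F$, with $\dim X\le k$. Its conclusion is an inclusion of closed $\mathbb F$-varieties, so it also holds for complex points. In particular, $w$ has a common zero on $X$.

*Step 2: lifting the curve.* Put $X^\circ=X\cap\mathbb C^N$. Let $\Sigma\subset\mathbb P^{N-1}$ be the union of $X\cap\{x_0=0\}$ and the closure of

$$\{[x-x']:x,x'\in X^\circ\cup\Gamma,\ x\ne x'\}.$$

This set is defined over $\mathbb F$ and has dimension at most $2k<s$. Since $y$ is generic over $\mathbb F$,

$$\mathbb P(\ker y)\cap\Sigma=\emptyset.\tag{2}$$

Hence $y$ is injective on $X^\circ\cup\Gamma$. Moreover, the centre of the projection $[x_0:x]\mapsto[x_0:y(x)]$ misses $X$, so $y:X^\circ\to\mathbb C^s$ is finite.

By (2), the common zero of $w$ on $X$ has $x_0\ne0$, which means that $u\in y(X^\circ)$. The closed set $C\cap y(X^\circ)$ is defined over $\mathbb L(T)$ and contains the non-algebraic point $u$. It is therefore all of $C$. So there is an irreducible curve $\widetilde C\subset X^\circ$ that maps finitely and bijectively, hence birationally, onto $C$. As the centre misses its closure, $\deg\widetilde C=\deg C$.

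The two curves have the same normalization, so their branches correspond. By injectivity on $X^\circ\cup\Gamma$, a branch of $C$ is centred at $y(\gamma)$ exactly when its lift is centred at $\gamma$. Write such a lift as

$$x(\tau)=\gamma+\tau^ev+O(\tau^{e+1}),\qquad v\ne0 .$$

The direction $[v]$ is a limit of directions $[x(\tau)-\gamma]$, so it lies in $\Sigma$. By (2), $y(v)\ne0$, and the image branch also has order $e$. Summing over branches gives $\operatorname{mult}_\gamma\widetilde C=\operatorname{mult}_{y(\gamma)}C$ for every $\gamma\in\Gamma$. Thus $\widetilde C$ is heavy for $\Gamma$, a contradiction. $\square$

**Proof of Theorem 3.** Let $k=\lfloor\log_\Lambda M\rfloor$. If $k=0$, degree $M-1<\Lambda$ suffices. If $N\le2k+1$, apply Lemma 6. Otherwise, project by Lemma 8, interpolate by Lemma 6, and pull the polynomial back. $\square$

## B Identifiability of Finite-Alphabet Mixtures

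### B.1 Problem formulation

Let $\zeta=e^{2\pi i/n}$ and $z_k=\sum_tx_t\zeta^{kt}$ for $k\in\mathbb Z_n$. For a word $\alpha=(k_1,\dots,k_j)$, write $z^\alpha=z_{k_1}\cdots z_{k_j}$. The shift-invariant polynomials have as a basis the monomials of *zero-sum* words. We use the theorem cited in Section 2.2:

> **(Six)** Two vectors in $\mathbb Z^n$ on which all shift-invariant polynomials of degree at most six agree are cyclic shifts of each other.

Let $U$ be the space of complex invariant polynomials of degree at most $6q+4$. By (Six), the nonconstant monomials in $U$ embed $\Gamma$ in some $\mathbb C^N$. Theorem 2 follows from Theorem 3 with $\Lambda=2$ once we show that this set has no $2$-heavy curve.

Suppose $C$ is such a curve. Put $\Gamma'=\Gamma\cap C$. Multiplicities are at most $\deg C$, so $|\Gamma'|\ge3$. Each $f\in U$ is an affine function on $\mathbb C^N$ and restricts to an element $[f]$ of the function field $F=\mathbb C(C)$. By (Béz), for $f_i,f_i'\in U$,

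$$\sum_if_if_i'=0\text{ on }\Gamma'\iff\sum_i[f_i][f_i']=0\text{ in }F.\tag{3}$$

Fix a nonzero $\mathbb C$-derivation $\partial$ of $F$. Its kernel is $\mathbb C$.

Let $S$ be the set of $k$ such that $z_k$ is nonzero on some orbit in $\Gamma'$. The signals are integral, so Galois conjugation shows that $k\in S$ implies that every generator of $\langle k\rangle$ is in $S$.

For $k\in S$, the invariant $p_k=z_kz_{-k}=|z_k|^2$ has $[p_k]\ne0$. By (3), so does every product of at most $3q+2$ such invariants. If $\alpha$ is a zero-sum word over $S$ of length at most $6q+3$, then $z^\alpha z^{-\alpha}$ is a product of two such products. Using (3) again, we obtain

$$[z^\alpha]\ne0.\tag{4}$$

### B.2 Reduction to one derivative per frequency

**Lemma 9 (Logarithmic derivatives).** *There is a map $\lambda:S\to F$ such that every zero-sum word $\alpha=(k_1,\dots,k_j)$ over $S$ with $j\le2q$ satisfies*

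$$\partial[z^\alpha]=\big(\lambda(k_1)+\dots+\lambda(k_j)\big)[z^\alpha].$$

**Proof.** Let $\mathcal H=\{\langle k\rangle:k\in S\}$, and let $\Omega$ be the union of these subgroups.

Every element of a finite cyclic group is a sum of two or three generators. Indeed, modulo an odd prime power, every residue is both a sum of two units and a sum of three. Modulo a power of two, even residues are sums of two units and odd residues are sums of three. The Chinese remainder theorem gives the general case.

So for each $h\in\Omega$ we can fix a word $\omega(h)$ of one to three letters from $S$ with sum $h$. We take $\omega(k)=(k)$ for $k\in S$. For a zero-sum tuple in $\Omega$ with $j\le2q+1$ entries, define

$$\Psi(h_1,\dots,h_j)=\frac{\partial[z^\alpha]}{[z^\alpha]},\qquad\alpha=\omega(h_1)\cdots\omega(h_j).$$

This is well defined by (4), and symmetric in the entries.

*Merging entries.* If $h,h'$ lie in a common $H\in\mathcal H$, put

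$$\kappa(h,h')=\Psi(h,h',-h-h')-\Psi(h+h',-h-h').$$

For every zero-sum tuple $(h,h',\mathbf h)$ with at most $2q+1$ entries,

$$\Psi(h,h',\mathbf h)=\Psi(h+h',\mathbf h)+\kappa(h,h').\tag{5}$$

To see this, note that the tuples $(h,h',\mathbf h)$ and $(h+h',-h-h')$ together have the same entries as $(h+h',\mathbf h)$ and $(h,h',-h-h')$. This is a quadratic identity among four monomials in $U$. Transfer it to $F$ by (3) and take logarithmic derivatives.

For $h,h',h''\in H$, merging the first three entries of $(h,h',h'',-h-h'-h'')$ in two orders gives

$$\kappa(h,h')+\kappa(h+h',h'')=\kappa(h',h'')+\kappa(h,h'+h'').$$

As usual for a cocycle on a finite group, average over $h''\in H$. With $\lambda_H(h)=|H|^{-1}\sum_{h''\in H}\kappa(h,h'')$, this gives

$$\kappa(h,h')=\lambda_H(h)+\lambda_H(h')-\lambda_H(h+h').$$

On $H\cap H'$, the difference $\lambda_H-\lambda_{H'}$ is a homomorphism from a finite group to $(F,+)$, so it is zero. The maps $\lambda_H$ therefore define a single map $\lambda:\Omega\to F$. By (5), the quantity

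$$R(h_1,\dots,h_j)=\Psi(h_1,\dots,h_j)-\sum_i\lambda(h_i)$$

is unchanged by merging two entries that lie in a common member of $\mathcal H$, and by the reverse splitting.

*Vanishing of $R$.* We show that $R=0$ for $j\le2q$ by induction on $j$. By (3), $R(0,0)=2R(0)$, while merging gives $R(0,0)=R(0)$. So $R(0)=0$.

Now let $j\ge2$ and $h_i\in H_i\in\mathcal H$. The subgroup lattice of a cyclic group is distributive, so

$$h_1\in H_1\cap(H_2+\dots+H_j)=\sum_{i\ge2}(H_1\cap H_i).$$

Write $h_1=\sum_{i\ge2}e_i$ with $e_i\in H_1\cap H_i$. For each $i$ in turn, split $e_i$ off the first entry and merge it into the $i$-th. No tuple along the way has more than $j+1$ entries. The first entry becomes $0$, and merging it into the second leaves $j-1$ entries. Hence $R=0$. Restricting to entries in $S$ proves the lemma. $\square$

### B.3 Elimination by the alphabet equation

**Proof of Theorem 2.** Define an $F$-linear map $\Phi$ on polynomials over $F$ of degree at most $2q$ by setting $\Phi(z^\alpha)=[z^\alpha]$ if $\alpha$ is zero-sum, and $\Phi(z^\alpha)=0$ otherwise. For a complex polynomial $P$, we have $\Phi(P)=[\bar P]$, where $\bar P$ is the average of $P$ over shifts. By (3), $\Phi$ kills every complex polynomial of degree at most $2q$ that vanishes on $\mathcal A^n$.

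Let $\delta$ be the $F$-linear derivation with $\delta z_k=\lambda(k)z_k$ for $k\in S$ and $\delta z_k=0$ otherwise. For complex $P$ of degree at most $2q$,

$$\partial\Phi(P)=\Phi(\delta P).\tag{6}$$

For zero-sum monomials over $S$ this is Lemma 9. For all other monomials both sides vanish.

Let $v(X)=\prod_{a\in\mathcal A}(X-a)$. Its roots are simple, so some polynomial $v^*$ of degree less than $q$ satisfies $v'v^*=1$ on $\mathcal A$. For $t\in\mathbb Z_n$ and $k\in S$, take

$$P=v(x_t)\,v^*(x_t)\,z_{-k}.$$

Then $\deg P\le2q$ and $\Phi(P)=0$. Moreover,

$$\delta P-(\delta x_t)z_{-k}=\big(v'(x_t)v^*(x_t)-1\big)(\delta x_t)z_{-k}+v(x_t)\,\delta\big(v^*(x_t)z_{-k}\big).$$

The right side is an $F$-linear combination of complex polynomials of degree at most $2q$ that vanish on $\mathcal A^n$. So (6) gives $\Phi((\delta x_t)z_{-k})=0$. Multiplying by $\zeta^{kt}$ and summing over $t$ yields $\lambda(k)[p_k]=0$. Hence $\lambda=0$ on $S$.

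By (6), $\partial[f]=0$ for every invariant $f$ of degree at most $2q$. Each such $f$ is therefore constant on $\Gamma'$. Since $2q\ge6$ and $|\Gamma'|\ge3$, this contradicts (Six). So there is no $2$-heavy curve, and Theorem 3 applies. $\square$

## C Prime-Power Grids

Call a nonempty finite set $T$ a *$\mathrm{CB}(d)$ set*, for Cayley–Bacharach, if no polynomial of degree at most $d$ is nonzero at exactly one point of $T$. Two facts follow from the definition:

- A union of $\mathrm{CB}(d)$ sets is $\mathrm{CB}(d)$.
- The support in a $\mathrm{CB}(d)$ set of a polynomial of degree at most $e\le d$ is either empty or $\mathrm{CB}(d-e)$.

Write $\operatorname{aff}$ for the affine span, with $\operatorname{aff}\emptyset=\emptyset$.

**Lemma 10 (Two spanning subsets).** *Let $d\ge3$. Every $\mathrm{CB}(d)$ set $T\subset\{0,1\}^n$ contains two disjoint $\mathrm{CB}(d-3)$ sets, each with affine span $\operatorname{aff}T$.*

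**Proof.** Start with $F_0=\emptyset$. While $T\not\subset F_{i-1}$, choose a $\mathrm{CB}(d-3)$ set $B_i\subset T\setminus F_{i-1}$ of least affine dimension, and put $F_i=\operatorname{aff}(F_{i-1}\cup B_i)$. A choice exists because $T\setminus F_{i-1}$ is the support of an affine function. The union $B$ of the sets $B_i$ is $\mathrm{CB}(d-3)$ and spans $\operatorname{aff}T$.

Let $Z$ consist of the points of $T$ at which some polynomial of degree at most three vanishing on $B$ is nonzero. A general such polynomial has support exactly $Z$. So $Z$ is disjoint from $B$, and is empty or $\mathrm{CB}(d-3)$. It remains to show that $\operatorname{aff}Z=\operatorname{aff}T$.

Suppose not. Let $b$ be the largest index with $B_b\not\subset\operatorname{aff}Z$, and take $x\in B_b\setminus\operatorname{aff}Z$. Choose affine functions $\ell_1$ vanishing on $F_{b-1}$ and $\ell_2$ vanishing on $\operatorname{aff}Z$, both nonzero at $x$. The support $Q\subset T$ of $\ell_1\ell_2$ is $\mathrm{CB}(d-2)$ and misses both $F_{b-1}$ and $Z$.

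We claim that $Q\subset\operatorname{aff}B_b$. If $y\in Q$ lay outside it, we could choose an affine $\ell_3$ vanishing on $B_b$ but not at $y$. The product $\ell_1\ell_2\ell_3$ would vanish on all of $B$ and not at $y$, forcing $y\in Z$.

Since $|Q|\ge2$, some coordinate $x_t$ takes both values on $Q$. Its support $Q\cap\{x_t=1\}$ is a $\mathrm{CB}(d-3)$ subset of $T\setminus F_{b-1}$ of smaller affine dimension than $B_b$. This contradicts the choice of $B_b$. $\square$

Iterating the lemma, every $\mathrm{CB}(d)$ set $T\subset\{0,1\}^n$ satisfies

$$|T|\ge2^{\lfloor d/3\rfloor}(1+\dim\operatorname{aff}T).\tag{7}$$

**Corollary 11 (Prime powers).** *If $n$ is a prime power, every function on $M$ shift orbits in $\{0,1\}^n$ is given by an invariant polynomial of degree at most $3\lfloor\log_2M\rfloor+6$.*

**Proof.** Suppose degree $d$ does not suffice. Then some nonzero weighting of the orbits annihilates all invariants of degree at most $d$. Spread each weight evenly over its orbit. The result annihilates all polynomials of degree at most $d$, so its support $T$ is $\mathrm{CB}(d)$.

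Let $e$ be the largest orbit size in $T$, so that $|T|\le Me$. Since $n$ is a prime power, a signal of least period $e>1$ has a nonzero Fourier coefficient of order exactly $e$. By Galois conjugation it has at least $\varphi(e)\ge e/2$ nonzero coefficients, so its shifts span a linear space of dimension at least $e/2$. Hence $1+\dim\operatorname{aff}T\ge e/2$, which also holds for $e=1$.

Now (7) gives $2^{\lfloor d/3\rfloor}\le2M$, so $d<3\lfloor\log_2M\rfloor+6$. $\square$

## D Identifiability of the Reliability Model

### D.1 Reduction from the circle to a grid

For a type $A$, define the moments

$$\mu_A(\phi_1,\dots,\phi_d)=\int_G\prod_{i=1}^d\mathbf 1_A(s+\phi_i)\,ds,$$

with value $1$ on the empty tuple. Put $D(M)=22(2\lfloor\log_2M\rfloor+1)$ in general, and $D(M)=3\lfloor\log_2M\rfloor+6$ on prime-power grids. In both cases $D(2K)=m_K$.

**Lemma 12 (Independent moments).** *For $M$ distinct types, the families of moments of order at most $D(M)$ are linearly independent.*

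**Proof.** On a grid, the moments of order at most $d$ span the invariant polynomials of degree at most $d$ in $\mathbf 1_A$. So the claim is Theorem 2 with $q=3$, or Corollary 11.

On the circle, suppose that $\sum_j\sigma_j\mu_{A_j}=0$ in all orders up to $D(M)$. Let $J_j:\mathbb T\to\{0,\pm1\}$ record the jumps of $\mathbf 1_{A_j}$, and let $E$ be the finite set of all jump points. For $d\ge1$, as distributions,

$$\frac{\partial^d\mu_{A_j}}{\partial\phi_1\cdots\partial\phi_d}=\sum_{a\in E^d}J_j(a_1)\cdots J_j(a_d)\,\nu_a,$$

where $\nu_a$ is the uniform probability measure on $\{a+(s,\dots,s):s\in\mathbb T\}$. Any two of these circles are equal or disjoint. So for $1\le d\le D(M)$ we have the formal identity

$$\sum_j\sigma_j\sum_{a\in E^d}J_j(a_1)\cdots J_j(a_d)\,\bar a=0,\tag{8}$$

where $\bar a$ is the class of $a$ modulo common rotations.

The group $\langle E\rangle$ is isomorphic to $\mathbb Z_e\times\mathbb Z^b$ for some $e,b$, since finite subgroups of $\mathbb T$ are cyclic. Reduce the free coordinates modulo distinct large primes. This gives a homomorphism $\rho:\langle E\rangle\to\mathbb Z_n$, for some $n$, that kills no nonzero element of $E+E-E-E$. In particular, $\rho$ is injective on $E$.

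Define $x^{(j)}\in\{0,\pm1\}^n$ to equal $J_j(a)$ at $\rho(a)$ for $a\in E$, and zero elsewhere. Applying $\rho$ to (8), and using $\sum_j\sigma_j=0$, gives

$$\sum_j\sigma_jf(x^{(j)})=0$$

for every invariant polynomial $f$ of degree at most $D(M)$.

Types other than $\emptyset$ and $\mathbb T$ give nonzero signals in distinct orbits. Indeed, a shift between two such signals matches their jumps $a\mapsto a'$, preserving signs, with $\rho(a'-a)$ constant. By the choice of $\rho$, the difference $a'-a$ is itself constant, so the types coincide.

Theorem 2 with $q=3$ now gives $\sigma_j=0$ for all these types. The moments of orders zero and one then force the coefficients of $\emptyset$ and $\mathbb T$ to vanish. $\square$

### D.2 Uniqueness of the rates, types and weights

**Proof of Theorem 1.** The scores $\mathrm{RE}(0)$, $\mathrm{RE}(0,0)$ and $\mathrm{RE}(0,0,0)$ are the first three moments of a variable $p$ that equals $r$ with probability $\theta$ and $g$ otherwise. The equations

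$$\mathbb E\big[p^i(p-r)(p-g)\big]=0,\qquad i=0,1,$$

are linear in $r+g$ and $rg$, with determinant $\pm\operatorname{Var}p\ne0$. So the scores determine $r$ and $g$.

Write $\mathbf 1_A=(p_A-g)/(r-g)$, where $p_A=g+(r-g)\mathbf 1_A$, and expand the products. This shows that for $m\ge3$ the $m$-view scores determine $\sum_jw_j\mu_{A_j}$ in all orders up to $m$.

(a) The difference of the two models is a signed combination of at most $2K$ types whose moments vanish up to order $D(2K)$. By Lemma 12 it is zero.

(b) We use the standard device of squaring a separating function. Let $B$ be a type of a competing model that is not among the $A_j$. Since $K+1\le2K$, Lemma 12 gives a finite real linear combination $f$ of moments of order at most $m_K$ such that $f(B)=1$ and $f(A_j)=0$ for all $j$.

For tuples $\boldsymbol\phi,\boldsymbol\psi$ and every type $A$,

$$\mu_A(\boldsymbol\phi)\,\mu_A(\boldsymbol\psi)=\int_G\mu_A(\boldsymbol\phi,\boldsymbol\psi+\tau)\,d\tau,$$

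where $\tau$ is added to each entry of $\boldsymbol\psi$. So the $2m_K$-view scores determine the mean of $f^2$ over types. This mean is zero in the given model and positive in the competitor, a contradiction. The competitor therefore uses only the types $A_j$, and (a) completes the proof. $\square$
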